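\documentclass[11pt]{article}

\usepackage[top=2cm, bottom=2cm, left=2.5cm, right=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\nrm}[1]{\left\lVert#1\right\rVert}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\scal}[1]{\left\langle#1\right\rangle}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal F(B,L,K;m)}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{notation}{Notation}[section]

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\title{An Elementary Proof of the Constructive\\ Functional Extremum Value Theorem}
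\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Consider the maps from a full rational block in $\R^n$ to $\R^m$ that obey a given rational Lipschitz bound and a given rational bound on their values, both in the Euclidean norm.
The functional extremum value theorem of Bishop-style mathematics states that every functional on this space which is uniformly continuous in the supremum metric has approximate minimizers.
Osinenko's recent proof builds finite nets of rational piecewise affine maps by mollification and mesh interpolation.
This work gives a short, self-contained proof of the theorem and of the existence of such nets.
Finite Lipschitz data are turned into two congruent configurations by adding one explicit coordinate for each pair of data points.
Reflections, absolute values, and a known averaging step then give an approximate interpolant with the same Lipschitz bound.
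The interpolant is built in finitely many rational operations, without calculus, convex optimization, or an extension theorem.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Constructive Extrema}

In Bishop's mathematics \cite{BB85}, a uniformly continuous function on an inhabited totally bounded space is minimized approximately by inspecting a finite net.
For a space of functions, the work lies in producing the net.
Its members have to belong to the space: a control law that slightly violates a prescribed rate limit is not an admissible answer.
The usual proof of the Arzel\`a--Ascoli theorem covers the space by finitely many small cells and picks a function from each cell that meets the space.
It gives no procedure for recognizing those cells or for finding the functions.

\subsection{Motivation and Goal}

Let $B\subset\R^n$ be a full block, let $L,K>0$ be rational, and let $\F$ be the space of $L$-Lipschitz maps $B\to\R^m$ bounded by $K$, with the supremum metric.
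Osinenko \cite[Theorems~5.1 and~5.2]{Osi26} proves constructively that this space has finite nets of rational piecewise affine maps, and hence that uniformly continuous functionals on it have approximate minimizers.
The goal here is a simpler proof of these two statements under the same hypotheses.
They appear below as Theorems~\ref{thm_net} and~\ref{thm_evt}.

The obstacle is to pass from finitely many samples to a function without increasing $L$.
Extending the components separately may cost a factor $\sqrt m$.
Affine interpolation on a fine mesh also fails.
For example, the Euclidean norm on $\R^2$ is $1$-Lipschitz, but its affine interpolant at $(0,0)$, $(h,0)$, $(0,h)$ has Lipschitz constant $\sqrt2$ for every $h>0$.

We remove the obstacle by converting the Lipschitz inequalities into equalities.
For rational data with $\nrm{y_k-y_l}\le L\nrm{x_k-x_l}$, we write down rational vectors $u_k$ such that the configurations
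\[
	(Lx_k,\abs{u_k})_k
	\qquad\text{and}\qquad
	(y_k,u_k)_k
\]
have the same pairwise distances, the absolute value being taken in each coordinate.
A nonexpansive affine map $A$ carries the first configuration to the second.
The discrete-time system $(\eta,w^+)=A(Lx,\abs{w})$ with input $x=x_k$ then has the stationary state $w=u_k$ and the output $\eta=y_k$.
The average output over a long run is $L$-Lipschitz in the input and depends little on the initial state.
Started at zero, the system therefore interpolates all the data approximately.

\subsection{Related Work}

Constructive extremum value theorems for Lipschitz function spaces were obtained by Osinenko and Streif for scalar values \cite{OS19} and for vector values \cite{OS18}.
The vector-valued argument, outlined in \cite[Theorem~1]{Osi21} for compact domains, extends rational tables of values by Brehm's theorem \cite{Bre81}, a piecewise isometric form of Kirszbraun's theorem \cite{Kir34}.
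This requires a geometric induction carried out over the algebraic numbers.
The proof in \cite[Section~5]{Osi26} avoids extension theorems.
It uses mollification, differentiation under the integral, derivative estimates on shape-regular meshes, operator-norm certificates, and a passage from simplexwise to global Lipschitz bounds.
From these works we keep the outer scheme: shrink a function slightly, round its samples, enumerate the tables, and search the resulting net.
The construction of a function from a table is replaced.

The closest work on that construction concerns Lipschitz neural networks.
Goujon \cite{Gou26} proved that norm-constrained ReLU networks approximate vector-valued nonexpansive maps, using finite interpolation in a lifted space.
Murari, Furuya, and Sch\"onlieb \cite[Propositions~3.1--3.3]{MFS26} iterate an affine isometry combined with coordinatewise absolute values and average the outputs.
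The averaging step in Proposition~\ref{prop_interpolation} is the same as theirs, and classically that proposition, apart from rationality, follows from their results.
They obtain the system and its stationary states from the explicit Kirszbraun formula of Azagra, Le~Gruyer, and Mudarra \cite{ALM21}, through Fenchel conjugation, a proximal map, and the optimality conditions of a quadratic program.
Here that chain is replaced by the explicit vectors of Lemma~\ref{lem_loss} and the textbook reflection argument of Lemma~\ref{lem_congruence}.
This shortcut and its use in the constructive theorem are the contribution of the present work.

The idea of adding auxiliary vectors so that a single isometry performs a desired conversion, and of reusing them until their cost is negligible, is taken from the catalyst construction of Belovs and Yolcu in quantum query complexity \cite{BY23}.
In control terms, the telescoping estimate behind it is an incremental dissipation inequality in the sense of Willems \cite{Wil72}.
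The edge splitting in Lemma~\ref{lem_triangulation} is standard in piecewise linear topology.
All these steps are proved below.

\subsection{Structure of Work}

\begin{itemize}
	\item Section~\ref{sec_basic} collects the definitions.
	\item Section~\ref{sec_folds} constructs an approximate interpolant for finite rational Lipschitz data.
	\item Section~\ref{sec_optimal} shows that the interpolant is piecewise affine, forms the finite nets, and proves the extremum value theorem.
\end{itemize}

\section{Basic Notions}
\label{sec_basic}

\begin{remark}
	The terminology of this section follows \cite{Osi26}, except for folding maps.
	All arguments are constructive in Bishop's sense.
	Every case distinction below is a comparison of rational numbers.
\end{remark}

\begin{notation}
	All norms are Euclidean, so that $\nrm{(a,b)}^2=\nrm{a}^2+\nrm{b}^2$ on a product.
	A map is \emph{nonexpansive} if it is $1$-Lipschitz.
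	For $w\in\R^d$, the vector of the absolute values of its coordinates is denoted by $\abs{w}$.
	The map $w\mapsto\abs{w}$ is nonexpansive.
	We allow $\R^0=\{0\}$.
\end{notation}

\begin{definition}[Lipschitz-bounded function space]
	A \emph{full block} is a product $B=\prod_{k=1}^n[a_k,b_k]$ with rational $a_k<b_k$.
	For rational $L,K>0$, the space $\F$ consists of the maps $f:B\to\R^m$ with
	\[
		\nrm{f(x)-f(x')}\le L\nrm{x-x'},
		\qquad
		\nrm{f(x)}\le K
		\qquad(x,x'\in B).
	\]
	It carries the metric $d_\infty(f,g):=\sup_{x\in B}\nrm{f(x)-g(x)}$.
\end{definition}

\begin{definition}[Finite net]
	An \emph{$\eps$-net} of a metric space is a finite list of its members such that, for any point of the space, one can find an entry at distance at most $\eps$.
	A space having an $\eps$-net for each $\eps>0$ is \emph{totally bounded}.
\end{definition}

\begin{definition}[Functionals and approximate minimizers]
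	A functional $J:\F\to\R$ is \emph{uniformly continuous} if it comes with a modulus $\alpha_J:\Q_{>0}\to\Q_{>0}$ for which $d_\infty(f,g)\le\alpha_J(\eps)$ implies $\abs{J[f]-J[g]}\le\eps$.
	An \emph{$\eps$-minimizer} of $J$ is a member $f_\eps$ of the space with $J[f_\eps]\le J[f]+\eps$ for all members $f$.
\end{definition}

\begin{definition}[Rational piecewise affine map]
	A \emph{rational triangulation} of a full block $B\subset\R^n$ is a finite list of $n$-simplices in $B$ with rational vertices which cover $B$ and meet pairwise in common, possibly empty, faces.
	A map is \emph{rational piecewise affine} on this triangulation if it is affine on each simplex and has rational values at the vertices.
\end{definition}

\begin{remark}
	Covering means that every rational point of $B$ lies in one of the simplices.
	Classically, this says exactly that their union is $B$.
	Constructively, one cannot ask to place every real point in a simplex, even when $[0,1]$ is cut at $1/2$.
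	Our maps are given by global formulas, so no such placement is needed.
\end{remark}

\begin{definition}[Rational folding map]
	A \emph{fold} of $\R^d$ replaces one coordinate by its absolute value and keeps the others.
	An affine map is \emph{rational} if its coefficients are rational.
	A \emph{rational folding map} is a finite composition of folds and rational affine maps, with arbitrary intermediate dimensions.
\end{definition}

\section{Interpolation by Folds}
\label{sec_folds}

\begin{remark}
	This section contains the core of the proof.
	Two facts about finite configurations give a nonexpansive system with one stationary state for each data point.
	Its average output is the interpolant.
\end{remark}

\subsection{Finite Configurations}

\begin{lemma}[Rational congruence]
	\label{lem_congruence}
	Let $a_1,\ldots,a_N\in\Q^d$ and $b_1,\ldots,b_N\in\Q^{d'}$ satisfy $\nrm{a_k-a_l}=\nrm{b_k-b_l}$ for all $k,l$.
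	Then there is a nonexpansive rational affine map $A:\R^d\to\R^{d'}$ with $A(a_k)=b_k$ for all $k$.
\end{lemma}

\begin{proof}
	Appending zero coordinates and deleting coordinates are nonexpansive, so we may assume $d=d'$.
	Start with the identity, and suppose that a rational affine isometry $A$ satisfies $A(a_l)=b_l$ for all $l<k$.
	Put $a:=A(a_k)$.
	If $a=b_k$, keep $A$.
	Otherwise, follow $A$ by the rational reflection
	\[
		z\mapsto z-\frac{\scal{2z-a-b_k,\,a-b_k}}{\nrm{a-b_k}^2}\,(a-b_k).
	\]
	This reflection sends $a$ to $b_k$ and fixes the points equidistant from $a$ and $b_k$.
	Each $b_l$ with $l<k$ is such a point, since $\nrm{b_l-a}=\nrm{a_l-a_k}=\nrm{b_l-b_k}$.
	After $N$ steps all points are matched.
\end{proof}

\begin{lemma}[Prescribed loss of distance under folding]
	\label{lem_loss}
	Let rationals $c_{kl}\ge0$ be given for $1\le k<l\le N$, and put $D:=N(N-1)/2$.
	Then there are $u_1,\ldots,u_N\in\Q^D$ with
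	\[
		\nrm{u_k-u_l}^2-\bigl\lVert\abs{u_k}-\abs{u_l}\bigr\rVert^2=c_{kl}
		\qquad(k<l).
	\]
\end{lemma}

\begin{proof}
	Index the coordinates by the pairs $k<l$.
	In the coordinate $(k,l)$, give $u_k$ the value $1$, give $u_l$ the value $-c_{kl}/4$, and give all other vectors the value $0$.
	A coordinate in which $u_k$ and $u_l$ have the values $s$ and $t$ contributes
	\[
		(s-t)^2-(\abs{s}-\abs{t})^2=2(\abs{st}-st)
	\]
	to the left-hand side.
	In the coordinate $(k,l)$ we have $st=-c_{kl}/4$, and in every other coordinate $st=0$.
\end{proof}

\subsection{Averaging}

\begin{proposition}[Approximate interpolation with the same Lipschitz bound]
	\label{prop_interpolation}
	Let $L,\delta>0$ be rational.
	Let $x_1,\ldots,x_N\in\Q^n$ and $y_1,\ldots,y_N\in\Q^m$ satisfy $\nrm{y_k-y_l}\le L\nrm{x_k-x_l}$ for all $k,l$.
	Then there is an $L$-Lipschitz rational folding map $P:\R^n\to\R^m$ with
	\[
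		\nrm{P(x_k)-y_k}\le\delta,
		\qquad k=1,\ldots,N.
	\]
\end{proposition}

\begin{proof}
	Apply Lemma~\ref{lem_loss} with $c_{kl}:=L^2\nrm{x_k-x_l}^2-\nrm{y_k-y_l}^2$.
	The resulting vectors satisfy
	\[
		L^2\nrm{x_k-x_l}^2+\bigl\lVert\abs{u_k}-\abs{u_l}\bigr\rVert^2
		=
		\nrm{y_k-y_l}^2+\nrm{u_k-u_l}^2.
	\]
	Lemma~\ref{lem_congruence} therefore gives a nonexpansive rational affine map $A:\R^n\times\R^D\to\R^m\times\R^D$ with
	\begin{equation}
		\label{eqn_stationary}
		A(Lx_k,\abs{u_k})=(y_k,u_k),
		\qquad k=1,\ldots,N.
	\end{equation}
	Choose an integer $M\ge1$ with $\nrm{u_k}^2\le M\delta^2$ for all $k$.
	For an input $x\in\R^n$ and an initial state $w_0\in\R^D$, define
	\[
		(\eta_j,w_j):=A(Lx,\abs{w_{j-1}})\quad(j=1,\ldots,M),
		\qquad
		\Phi(x,w_0):=\frac1M\sum_{j=1}^M\eta_j.
	\]
	Mark a second run, with data $(x',w_0')$, by primes.
	Since $A$ and $w\mapsto\abs{w}$ are nonexpansive,
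	\[
		\nrm{\eta_j-\eta_j'}^2+\nrm{w_j-w_j'}^2
		\le
		L^2\nrm{x-x'}^2+\nrm{w_{j-1}-w_{j-1}'}^2.
	\]
	On summing over $j$, the state terms telescope.
	With the Cauchy--Schwarz inequality this gives
	\begin{equation}
		\label{eqn_average}
		\nrm{\Phi(x,w_0)-\Phi(x',w_0')}^2
		\le
		\frac1M\sum_{j=1}^M\nrm{\eta_j-\eta_j'}^2
		\le
		L^2\nrm{x-x'}^2+\frac{\nrm{w_0-w_0'}^2}{M}.
	\end{equation}

	Set $P(x):=\Phi(x,0)$.
	By \eqref{eqn_average}, $P$ is $L$-Lipschitz.
	By \eqref{eqn_stationary}, the run with data $(x_k,u_k)$ is stationary, so $\Phi(x_k,u_k)=y_k$.
	Hence \eqref{eqn_average} also gives
	\[
		\nrm{P(x_k)-y_k}^2\le\nrm{u_k}^2/M\le\delta^2.
	\]
	Finally, carry $x$ and the partial sum of the outputs along with the state.
	Each step of the run then consists of $D$ folds and a rational affine map, so $P$ is a rational folding map.
\end{proof}

\begin{example}[Two data points]
	Let $n=m=L=1$, $x_1=0$, $x_2=2$, and $y_1=y_2=0$.
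	Then $c_{12}=4$, $u_1=1$, $u_2=-1$, and $A(s,t)=(1-t,1-s)$.
	The construction returns
	\[
		P(x)=1-\left(1-\frac1M\right)\abs{1-x},
	\]
	which is nonexpansive and has error $1/M$ at both data points.
\end{example}

\section{Optimal Functions}
\label{sec_optimal}

\begin{remark}
	This section applies Proposition~\ref{prop_interpolation} to finitely many rational tables of values.
	The first lemma serves only to present the resulting maps on a triangulation.
	Total boundedness and the existence of approximate minimizers do not depend on it.
\end{remark}

\subsection{Piecewise Affine Structure}

\begin{lemma}[Folding maps are piecewise affine]
	\label{lem_triangulation}
	Let $P$ be a rational folding map on $\R^n$.
	Every rational triangulation of a full block $B\subset\R^n$ has a rational subdivision on which $P$ is rational piecewise affine.
\end{lemma}

\begin{proof}
	Use induction on the number of factors of $P$, starting with the identity.
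	Applying a rational affine map requires no subdivision.
	For a fold, it suffices to take a scalar rational piecewise affine function $g$ and subdivide until $\abs{g}$ is affine on every simplex.

	Call an edge $[a,b]$ \emph{mixed} if $g(a)g(b)<0$.
	On such an edge, $g$ vanishes at the rational interior point
	\[
		p:=\frac{g(a)\,b-g(b)\,a}{g(a)-g(b)}.
	\]
	Split every simplex having this edge into the two simplices obtained by putting $p$ in place of $a$ and in place of $b$.
	The result is again a rational triangulation, because each shared face containing $[a,b]$ is split in the same way from all sides.
	The edge $[a,b]$ disappears.
	All new edges end at $p$, so none of them is mixed.
	After finitely many splittings, no mixed edge remains.
	The vertex values of $g$ on any one simplex are then all nonnegative or all nonpositive, so $\abs{g}$ equals $g$ or $-g$ there.
\end{proof}

\subsection{Total Boundedness}

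\begin{theorem}[Finite nets of rational piecewise affine maps]
	\label{thm_net}
	Let $B\subset\R^n$ be a full block and let $L,K>0$ be rational.
	For every $\eps>0$, the space $\F$ has an $\eps$-net whose members are rational piecewise affine on a common rational triangulation of $B$.
	In particular, $\F$ is totally bounded.
\end{theorem}

\begin{proof}
	Choose a rational $\delta>0$ with $7\delta\le\eps$ and $3\delta\le K$, and put $\rho:=3\delta/K\le1$.
	Take distinct rational grid points $x_1,\ldots,x_N$ forming a $\delta/L$-net of $B$.
	Choose a rational $q>0$ with
	\[
		q\le\delta,
		\qquad
		2q\le\rho L\nrm{x_k-x_l}\quad(k\ne l),
	\]
	and let $Y\subset\Q^m$ be a $q$-net of $[-K,K]^m$.
	Call a table $y=(y_1,\ldots,y_N)\in Y^N$ \emph{admissible} if
	\[
		\nrm{y_k}\le K-2\delta,
		\qquad
		\nrm{y_k-y_l}\le L\nrm{x_k-x_l}
		\qquad\text{for all }k,l.
	\]
	After squaring, these are rational inequalities, so the admissible tables can be listed.
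	For each of them, let $P_y$ be the $L$-Lipschitz map given by Proposition~\ref{prop_interpolation} at accuracy $\delta$, restricted to $B$.

	For $x\in B$, choose $k$ with $L\nrm{x-x_k}\le\delta$.
	Then
	\begin{equation}
		\label{eqn_near_table}
		\nrm{P_y(x)-y_k}\le2\delta.
	\end{equation}
	Thus $\nrm{P_y(x)}\le K$, and every $P_y$ belongs to $\F$.

	Now let $f\in\F$.
	Choose $y_k\in Y$ within $q$ of $(1-\rho)f(x_k)$ for every $k$.
	This table is admissible, since
	\[
		\nrm{y_k}\le(1-\rho)K+q\le K-2\delta
	\]
	and, for $k\ne l$,
	\[
		\nrm{y_k-y_l}\le(1-\rho)L\nrm{x_k-x_l}+2q\le L\nrm{x_k-x_l}.
	\]
	Moreover, $\nrm{f(x_k)-y_k}\le\rho K+q\le4\delta$.
	With $x$ and $k$ as in \eqref{eqn_near_table},
	\[
		\nrm{f(x)-P_y(x)}
		\le
		\nrm{f(x)-f(x_k)}+\nrm{f(x_k)-y_k}+\nrm{y_k-P_y(x)}
		\le7\delta\le\eps.
	\]
	Hence the maps $P_y$ form an $\eps$-net.

	For the triangulation, cut the unit cube into the $n!$ simplices $0\le t_{\pi(1)}\le\cdots\le t_{\pi(n)}\le1$, where $\pi$ runs over the permutations, and rescale the cube onto $B$.
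	Then apply Lemma~\ref{lem_triangulation} to the maps $P_y$ one after another.
	Each map stays rational piecewise affine under the later subdivisions.
\end{proof}

\subsection{Functional Extremum Value Theorem}

\begin{theorem}[Functional extremum value theorem]
	\label{thm_evt}
	Let $B\subset\R^n$ be a full block, let $L,K>0$ be rational, and let $J:\F\to\R$ be uniformly continuous with respect to $d_\infty$.
	For every $\eps>0$, the functional $J$ has an $\eps$-minimizer in $\F$, which may be taken rational piecewise affine.
\end{theorem}

\begin{proof}
	After decreasing $\eps$, we may assume that it is rational.
	Take an $\alpha_J(\eps/2)$-net $P_1,\ldots,P_R$ from Theorem~\ref{thm_net}.
	The space contains the zero function, so $R\ge1$.
	Compute rationals $r_k$ with $\abs{r_k-J[P_k]}\le\eps/4$, and let $r_l$ be the least of them.
	Given $f\in\F$, find $k$ with $d_\infty(f,P_k)\le\alpha_J(\eps/2)$.
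	Then
	\[
		J[P_l]\le r_l+\frac\eps4\le r_k+\frac\eps4\le J[P_k]+\frac\eps2\le J[f]+\eps.
	\]
	Thus $P_l$ is an $\eps$-minimizer.
\end{proof}

\begin{corollary}[Approximate maximizers]
	Under the hypotheses of Theorem~\ref{thm_evt}, for every $\eps>0$ there is $g_\eps\in\F$ with $J[g_\eps]\ge J[f]-\eps$ for all $f\in\F$.
\end{corollary}

\begin{proof}
	Take an $\eps$-minimizer of $-J$.
\end{proof}

\begin{remark}[Integral metrics]
	The $d_1$ and $d_2$ variants in \cite[Theorems~5.3 and~5.4]{Osi26} concern functions whose supports have cone-collar data.
	Their proofs take a finite net of $\F$ as an input, and Theorem~\ref{thm_net} can supply it.
	The treatment of the supports is unchanged and is not repeated here.
\end{remark}

\begin{remark}[Size of the construction]
	The triangulation in Theorem~\ref{thm_net} need not be shape-regular, unlike the mesh used in the proof of \cite[Theorem~5.1]{Osi26}.
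	The statement of that theorem does not ask for shape regularity.
	Both proofs end with an exhaustive search, and no gain in running time is claimed.
\end{remark}

\section{Statement of AI Use}

The proofs and the text of this work were produced by an AI system.
They have not been checked in a proof assistant.

\begin{thebibliography}{MFS26}

\bibitem[ALM21]{ALM21}
D.~Azagra, E.~Le~Gruyer, and C.~Mudarra.
Kirszbraun's theorem via an explicit formula.
\emph{Canadian Mathematical Bulletin} 64 (2021). arXiv:1810.10288.

\bibitem[BB85]{BB85}
E.~Bishop and D.~Bridges.
\emph{Constructive Analysis}.
Springer, 1985.

\bibitem[Bre81]{Bre81}
U.~Brehm.
Extensions of distance reducing mappings to piecewise congruent mappings on $\R^m$.
\emph{Journal of Geometry} 16 (1981), 187--193.

\bibitem[BY23]{BY23}
A.~Belovs and D.~Yolcu.
One-way ticket to Las Vegas and the quantum adversary.
2023. arXiv:2301.02003.

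\bibitem[Gou26]{Gou26}
A.~Goujon.
Universality of certifiably 1-Lipschitz ReLU networks.
2026. arXiv:2611.37762.

\bibitem[Kir34]{Kir34}
M.~D.~Kirszbraun.
\"Uber die zusammenziehende und Lipschitzsche Transformationen.
\emph{Fundamenta Mathematicae} 22 (1934), 77--108.

\bibitem[MFS26]{MFS26}
D.~Murari, T.~Furuya, and C.-B.~Sch\"onlieb.
Universal approximation by 1-Lipschitz networks: the vector-valued case.
2026. arXiv:2612.03560.

\bibitem[OS18]{OS18}
P.~Osinenko and S.~Streif.
A constructive version of the extremum value theorem for spaces of vector-valued functions.
\emph{Journal of Logic and Analysis} 10 (2018).

\bibitem[OS19]{OS19}
P.~Osinenko and S.~Streif.
Analysis of extremum value theorems for function spaces in optimal control under numerical uncertainty.
\emph{IMA Journal of Mathematical Control and Information} 36 (2019). arXiv:1709.05836.

\bibitem[Osi21]{Osi21}
P.~Osinenko.
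Towards a constructive framework for control theory.
\emph{IEEE Control Systems Letters} (2021). arXiv:2501.02267.

\bibitem[Osi26]{Osi26}
P.~Osinenko.
Some essential constructive foundations for systems and control.
2026. arXiv:2606.08803.

\bibitem[Wil72]{Wil72}
J.~C.~Willems.
Dissipative dynamical systems. Part~I: General theory.
\emph{Archive for Rational Mechanics and Analysis} 45 (1972), 321--351.

\end{thebibliography}

\end{document}
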